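# Clustering under the Jensen-Bregman LogDet Divergence from Samples of Dimension-Independent Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Jensen-Bregman LogDet Divergence (JBLD) is a fast, affine-invariant dissimilarity measure on positive definite matrices. Search trees for it are built by $k$-means clustering, using a local search with no approximation guarantee. We give a randomized $(1+\varepsilon)$-approximation for this clustering problem. Using $O(nk)$ divergence evaluations, it selects $O(k^2\varepsilon^{-4}\log(k/\varepsilon))$ of the $n$ input matrices and then computes the centers from these alone. For fixed $k$ and $\varepsilon$, the number of real arithmetic operations is linear in $n$ and polynomial in the matrix dimension $d$ and the logarithm of the spectral range of the data.

The main step is a sampling theorem. After a small random skew of the divergence, the centroid of $m\ge100$ independent samples has expected cost at most $1+4/\sqrt m$ times the optimum. This holds in every dimension and for every distribution of finite cost, and the rate is optimal. We also show that two standard routes to such a result fail. For every $m\geq4$, in high enough dimension, the ordinary JBLD centroid of $m$ samples can cost $1.4$ times the optimum. Weighted subsets that preserve the cost of every center within $5\%$ can require $d^{\Omega(1/\log\log d)}$ matrices.

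## 1 Introduction

Covariance matrices are widely used as descriptors of image regions, textures and motions. Comparing them with the Riemannian metric is expensive. Cherian, Sra, Banerjee and Papanikolopoulos [1] therefore proposed JBLD, which needs only determinants. They index a database by recursively solving the following problem.

**Definition 1.** *For positive definite $X,Y$, let*
$$J(X,Y)=\log\left|\frac{X+Y}{2}\right|-\frac12\log|XY|.$$
*Given a multiset $\mathcal X$ of $n$ positive definite $d\times d$ matrices, the JBLD $k$-means problem asks for a set $\mathcal M$ of at most $k$ positive definite matrices minimizing*
$$\operatorname{cost}(\mathcal X,\mathcal M)=\sum_{X\in\mathcal X}J(X,\mathcal M),\qquad J(X,\mathcal M)=\min_{M\in\mathcal M}J(X,M).$$
*We denote the optimal value by* $\mathrm{OPT}$.

The algorithm of [1] alternates between assigning points and recomputing centroids, so it may stop at a poor local optimum. For Euclidean data much more is known, because the mean of a few random points of a cluster is an almost optimal center in any dimension. The proof of that fact uses strong convexity. JBLD, however, grows only linearly along long geodesics, and its centroid objective can be almost flat in many directions. We show that in high dimension the sample centroid can overfit along these directions, and that one random scalar prevents this.

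Our results are the following.

1. **Sampling.** Replace the weight $1/2$ in JBLD by a random $\alpha$ within $1/(2\sqrt m)$ of it. For any distribution of finite cost, the resulting centroid of $m\ge100$ samples is within a factor $1+4/\sqrt m$ of optimal in expectation (Theorem 4). No estimator has a better worst-case rate (Proposition 5).
2. **Clustering.** With probability at least $1/2$, a $(1+\varepsilon)$-approximate solution can be computed from a summary whose number of matrices is independent of $n$ and $d$ (Theorem 10). This takes $O(nkd^3)+(k/\varepsilon)^{O(k/\varepsilon^2)}d^4\log(2\kappa)$ operations. Here $\kappa$ is the ratio of the largest to the smallest eigenvalue occurring in the data.
3. **Obstructions.** The sampling theorem is false for the ordinary centroid (Theorem 12). Nor can the summary be replaced by a weighted subset of dimension-independent size that preserves the cost of every center (Theorem 13).

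Section 2 discusses earlier work. Section 3 proves the sampling theorem, Section 4 derives the clustering algorithm, and Section 5 proves the two obstructions.

We write $\mathcal S^d_{++}$ for the real positive definite $d\times d$ matrices, $|\cdot|$ for the determinant of a matrix, and $\preceq$ for the Loewner order. Symmetric matrices carry the inner product $\langle A,B\rangle=\operatorname{Tr}AB$ and the norm $\|\cdot\|_F$. Throughout, $\beta=1-\alpha$. Running times count real arithmetic operations, logarithms and random draws at unit cost.

## 2 Related Work

Sra [2] proved that $\sqrt J$ is a metric and that it does not embed isometrically in Hilbert space. Zhang [3] extended the metric property to tracial operator algebras. Algorithms for general metrics therefore give constant-factor approximations to JBLD $k$-means. Nielsen and Nock [4] analyzed randomized seeding for Jensen-type divergences. We know of no earlier $(1+\varepsilon)$-approximation with running time polynomial in both $n$ and $d$, even for $k=2$.

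The Euclidean sampling lemma is due to Inaba, Katoh and Imai [5], and it underlies the linear-time scheme of Kumar, Sabharwal and Sen [6]. Ackermann, Blömer and Sohler [7] extended that scheme to dissimilarities for which the optimal center of a constant-size sample is nearly optimal. These include Bregman divergences on suitably bounded domains. Theorem 12 shows that JBLD does not have this property uniformly in $d$. For the squared Riemannian distance, a sampling bound follows from Sturm's law of large numbers [8], which again uses strong convexity.

The skewed divergences, the uniqueness of their centroids and their fixed-point iteration are known from Chebbi and Moakher [9] and Nielsen and Boltz [10]. We bound the error of the sample centroid through its stability under adding one point, following Bousquet and Elisseeff [11]. Random linear perturbations are a familiar way to obtain stability [12]. Shalev-Shwartz et al. [13] showed that stable rules can succeed in convex problems where empirical minimization fails. The new ingredient here is Theorem 3, by which a scalar perturbation controls all $d(d+1)/2$ directions at once.

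The passage from sampling to clustering uses known techniques: adaptive seeding [14], the candidate lists of Bhattacharya, Jaiswal and Kumar [15], and sensitivity sampling [16]. The resulting summary is a weak coreset in the spirit of [17]. Our coreset lower bound uses Ruzsa–Szemerédi graphs, much as they are used in lower bounds for matchings [18].

## 3 Skewed JBLD Centroids

For $\alpha\in(0,1)$, define
$$J_\alpha(X,M)=\log|\alpha X+\beta M|-\alpha\log|X|-\beta\log|M|,$$
so that $J_{1/2}=J$.

### 3.1 Properties

We use three standard facts.

1. $J_\alpha$ is unchanged when the same congruence is applied to both arguments. $J$ is also unchanged when both arguments are inverted.
2. If $e^{u_1},\dots,e^{u_d}$ are the eigenvalues of $X^{-1}Y$, then $J(X,Y)=\sum_i\log\cosh(u_i/2)$.
3. $\sqrt J$ is a metric on $\mathcal S^d_{++}$ [2].

As a function of $\alpha$, $J_\alpha$ is concave and vanishes at $0$ and $1$. Hence
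$$2\min(\alpha,\beta)\,J\le J_\alpha\le2\max(\alpha,\beta)\,J.\tag{1}$$

**Lemma 1.** *For $X,M\in\mathcal S^d_{++}$, put*
$$P=\beta M^{1/2}(\alpha X+\beta M)^{-1}M^{1/2},\qquad Z=P-\beta I.\tag{2}$$
*Then $0\prec P\prec I$ and $\|Z\|_F^2\le\frac12J_\alpha(X,M)$. For symmetric $A\to0$,*
$$J_\alpha(X,M^{1/2}e^AM^{1/2})=J_\alpha(X,M)+\langle Z,A\rangle+\tfrac12\operatorname{Tr}\big(PA(I-P)A\big)+O(\|A\|_F^3).$$

*Proof.* By congruence we may take $M=I$, and then $0\prec P\prec I$ is clear. The change in $J_\alpha$ equals $\log|I+P(e^A-I)|-\beta\operatorname{Tr}A$, which gives the expansion.

An eigenvalue $x$ of $X$ corresponds to the eigenvalue $p=\beta/(\alpha x+\beta)$ of $P$. Its contribution to $J_\alpha(X,I)$ is
$$\beta\log\frac\beta p+\alpha\log\frac{\alpha}{1-p}.$$
By Pinsker's inequality this is at least $2(p-\beta)^2$. □

Fix matrices $X_i$ and weights $p_i\ge0$ with sum $1$, and let
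$$F_\alpha(M)=\sum_ip_iJ_\alpha(X_i,M),\qquad c(\alpha)=\min_MF_\alpha(M).$$
By Lemma 1, $F_\alpha$ is strictly convex along each nonconstant geodesic $s\mapsto M^{1/2}e^{sA}M^{1/2}$. By (1), its sublevel sets are compact. It therefore has a unique minimizer $M_\alpha$, the *$\alpha$-centroid*. The Hessian there is positive definite, so $M_\alpha$ depends smoothly on $\alpha$, the weights and the data.

Let $P_i,Z_i$ be the matrices (2) for the pair $(X_i,M_\alpha)$. Stationarity says that $\sum_ip_iZ_i=0$. In the coordinate $A$ of Lemma 1, the Hessian of $F_\alpha$ is thus the linear map
$$\mathcal H(A)=\beta A-\sum_ip_iP_iAP_i=\alpha\beta A-\mathcal T(A),\qquad \mathcal T(A)=\sum_ip_iZ_iAZ_i.$$

**Lemma 2.** *Let $\mathcal R=\mathcal H^{-1}-(\alpha\beta)^{-1}\mathrm{Id}$.*

*(i) $\mathcal R$ is self-adjoint and maps positive semidefinite matrices to positive semidefinite matrices.*

*(ii) $M_\alpha$ is nonincreasing in $\alpha$ in the Loewner order, and*
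$$c'(\alpha)=\log|M_\alpha|-\sum_ip_i\log|X_i|,\qquad c''(\alpha)=-\langle I,\mathcal R(I)\rangle\le0.$$

*(iii) For $0<a<1/2$, we have $c'(a)-c'(1-a)\le 2c(1/2)/a$.*

*Proof.* (i) The map $\mathcal T$ is self-adjoint and preserves the Loewner order. Since $P_i^2\prec P_i$,
$$\mathcal T(I)=\sum_ip_iP_i^2-\beta^2I\prec\alpha\beta I.$$
Thus $\mathcal T$ has norm less than $\alpha\beta$ on symmetric matrices with the spectral norm. The Neumann series gives $\mathcal R=\sum_{j\ge1}\mathcal T^j/(\alpha\beta)^{j+1}$, and every term has the stated properties.

(ii) Substitute $B=(\beta/\alpha)M$. Then
$$J_\alpha(X,M)=\log|X+B|-\beta\log|B|-\alpha\log|X|+d(\alpha\log\alpha+\beta\log\beta).$$
Differentiating in $\alpha$ at the minimizer $B_\alpha=(\beta/\alpha)M_\alpha$ gives the formula for $c'$.

Now use the coordinate $B=B_\alpha^{1/2}e^AB_\alpha^{1/2}$. Raising $\alpha$ by $s$ adds $s\operatorname{Tr}A$ and a constant to the objective. The minimizer therefore moves with velocity $-\mathcal H^{-1}(I)$. The derivative of $\log(\alpha/\beta)$ is $1/(\alpha\beta)$, so
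$$\frac{dM_\alpha}{d\alpha}=-M_\alpha^{1/2}\,\mathcal R(I)\,M_\alpha^{1/2}\preceq0.$$
This also gives the formula for $c''$.

(iii) The function $c$ is concave and nonnegative on $(0,1)$. Hence $c'(a)\le c(a)/a$ and $-c'(1-a)\le c(1-a)/a$, while $c(a)+c(1-a)\le2c(1/2)$. □

### 3.2 Influence of a Single Matrix

The Hessian can be arbitrarily close to singular, so no bound on its inverse holds uniformly in the data. The next result shows that a large inverse is always accompanied by large curvature of the scalar function $c$. By Lemma 2(iii), that curvature is bounded on average over $\alpha$ in terms of the optimal cost.

**Theorem 3** (Influence and curvature). *Let $X\in\mathcal S^d_{++}$ be arbitrary, and let $Z$ be given by (2) for the pair $(X,M_\alpha)$. Then*
$$\langle Z,\mathcal H^{-1}(Z)\rangle\le\frac{J_\alpha(X,M_\alpha)}{2\alpha\beta}+\max(\alpha,\beta)^2\,\big(-c''(\alpha)\big).$$

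*Proof.* Put $\zeta=\max(\alpha,\beta)$. Since $0\prec P\prec I$, both $\zeta I+Z$ and $\zeta I-Z$ are positive semidefinite. By Lemma 2(i),
$$0\le\langle\zeta I+Z,\mathcal R(\zeta I-Z)\rangle=\zeta^2\langle I,\mathcal R(I)\rangle-\langle Z,\mathcal R(Z)\rangle.$$
Consequently
$$\langle Z,\mathcal H^{-1}(Z)\rangle\le\frac{\|Z\|_F^2}{\alpha\beta}+\zeta^2\langle I,\mathcal R(I)\rangle.$$
Apply Lemma 1 to the first term and Lemma 2(ii) to the second. □

### 3.3 The Sampling Theorem

For a probability distribution $\mu$ on $\mathcal S^d_{++}$, write
$$\operatorname{cost}_\mu(M)=\mathbb E_{X\sim\mu}J(X,M),\qquad \mathrm{OPT}_\mu=\inf_M\operatorname{cost}_\mu(M).$$
Let $I_m$ be the interval of length $1/\sqrt m$ centered at $1/2$.

**Theorem 4** (Sampling). *Let $d$ be arbitrary, $m\ge100$ and $\mathrm{OPT}_\mu<\infty$. Draw $X_1,\dots,X_m$ from $\mu$ and $\alpha$ uniformly from $I_m$, all independently. The $\alpha$-centroid $M_\alpha$ of the sample, with equal weights, satisfies*
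$$\mathbb E\operatorname{cost}_\mu(M_\alpha)\le\Big(1+\frac4{\sqrt m}\Big)\mathrm{OPT}_\mu.$$

*Proof.* Draw a further independent $X_0\sim\mu$. For $s\in[0,1]$, give it weight $s/(m+s)$, and give each other sample weight $1/(m+s)$. Let $M_{s,\alpha}$ and $c_s(\alpha)$ be the corresponding centroid and optimal value, and put
$$g(s)=J_\alpha(X_0,M_{s,\alpha}).$$

Differentiating the stationarity equation in $s$ shows that the centroid moves with velocity $-\mathcal H^{-1}(Z_0)/(m+s)$. By Theorem 3, with $\zeta=\max(\alpha,\beta)$,
$$-g'(s)=\frac{\langle Z_0,\mathcal H^{-1}(Z_0)\rangle}{m+s}\le\frac{g(s)}{2\alpha\beta m}+\frac{\zeta^2}{m}\big(-c_s''(\alpha)\big).$$

Put $x=1/\sqrt m$. On $I_m$ we have $\alpha\beta\ge(1-x^2)/4$ and $\zeta\le(1+x)/2$. Integrating the differential inequality gives
$$g(0)\le e^{2x^2/(1-x^2)}\left(g(1)+\frac{x^2(1+x)^2}{4}\int_0^1\big(-c_s''(\alpha)\big)\,ds\right).\tag{3}$$

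We bound the expectations of the two terms. Evaluating the sample objective at an arbitrary fixed matrix shows that $\mathbb E\,c_s(1/2)\le\mathrm{OPT}_\mu$ for every $s$. At $s=1$ the $m+1$ samples are exchangeable. Together with the concavity of $c_1$, this gives
$$\mathbb E\,g(1)=\mathbb E\,c_1(\alpha)\le\mathbb E\,c_1(1/2)\le\mathrm{OPT}_\mu.$$
For the second term, average over $\alpha$ first and apply Lemma 2(iii) with $a=(1-x)/2$:
$$\mathbb E\big(-c_s''(\alpha)\big)=\frac{\mathbb E\,[c_s'(a)-c_s'(1-a)]}{x}\le\frac{4\,\mathrm{OPT}_\mu}{x(1-x)}.$$

Finally, (1) gives $J(X_0,M_\alpha)\le g(0)/(1-x)$. Thus (3) yields
$$\mathbb E\operatorname{cost}_\mu(M_\alpha)\le\frac{e^{2x^2/(1-x^2)}}{1-x}\left(1+\frac{x(1+x)^2}{1-x}\right)\mathrm{OPT}_\mu.$$
For $x\le1/10$, the logarithm of this factor is at most $(0.21+1.12+1.35)x<2.7x$, and $e^{2.7x}\le1+4x$. □

**Proposition 5.** *For every $m$ and every possibly randomized estimator using $m$ samples, there is a two-point distribution $\mu$ on $\mathcal S^1_{++}$ for which the expected cost is at least $(1+\frac1{12\sqrt m})\mathrm{OPT}_\mu$.*

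*Proof.* Let $\gamma=1/(3\sqrt m)$. Let $\mu_\pm$ give mass $(1\pm\gamma)/2$ to $1$ and the remaining mass to a large number $t$. By Pinsker's inequality, the two laws of the sample are within total variation $\sqrt{3m\gamma^2/2}<0.41$.

Call an output $y$ wrong if $y\ge\sqrt t$ under $\mu_+$, or if $y<\sqrt t$ under $\mu_-$. Under one of the two distributions, the output is wrong with probability at least $0.29$.

Since $|u|/2-\log2\le\log\cosh(u/2)\le|u|/2$, a wrong output costs at least $\frac14\log t-\log2$. The optimum is at most $\frac{1-\gamma}4\log t$. The expected ratio is therefore at least $1+0.29\gamma-o(1)$ as $t\to\infty$. □

### 3.4 Computing the Centroid

The objective can be almost flat, so an approximate minimizer need not be close to $M_\alpha$. We now show that the random skew handles this difficulty too.

**Lemma 6** (Comparison). *Let $0<b<1$ and $B,B'\in\mathcal S^d_{++}$. If*
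$$\sum_ip_i(X_i+B)^{-1}\preceq bB^{-1}\quad\text{and}\quad\sum_ip_i(X_i+B')^{-1}\succeq bB'^{-1},$$
*then $B\preceq B'$.*

*Proof.* Write $X:B=(X^{-1}+B^{-1})^{-1}=B-B(X+B)^{-1}B$. The hypotheses become
$$(1-b)B\preceq\sum_ip_i(X_i:B),\qquad \sum_ip_i(X_i:B')\preceq(1-b)B'.$$
Let $\lambda$ be least such that $B\preceq\lambda B'$. If $\lambda>1$, then
$$(1-b)B\preceq\sum_ip_i(X_i:\lambda B')\prec\lambda\sum_ip_i(X_i:B')\preceq\lambda(1-b)B',$$
which contradicts the choice of $\lambda$. □

Given $X_1,\dots,X_m$ with equal weights and $\alpha\in I_m$, define $\widetilde M_\alpha$ as follows. Start from a sample point minimizing $F_{1/2}$ among the sample points, and call its value $f_0$. Perform $\tau=\lceil100dm+1600m^3f_0\rceil$ steps of
$$M\ \longleftarrow\ \Big[\frac1m\sum_i(\alpha X_i+\beta M)^{-1}\Big]^{-1}.\tag{4}$$
At each iterate, let $\bar Z$ be the average of the matrices $Z$ in (2). Return the iterate with the smallest $\|\bar Z\|_F$. For $\alpha=1/2$, (4) is the iteration of [1].

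**Theorem 7.** *Under the assumptions of Theorem 4,*
$$\mathbb E\operatorname{cost}_\mu(\widetilde M_\alpha)\le\Big(1+\frac7{\sqrt m}\Big)\mathrm{OPT}_\mu.$$
*If all eigenvalues of the samples lie within a factor $\kappa$ of each other, computing $\widetilde M_\alpha$ takes $O(m^4d^4\log(2\kappa))$ operations.*

*Proof.* Each step costs $O(md^3)$, and $f_0\le\frac d2\log\kappa$. This gives the running time.

Put $c_*=c(1/2)$. The triangle inequality for $\sqrt J$ gives $c_*\le f_0\le4c_*$. By (1), the initial value of $F_\alpha$ is at most $8c_*$.

*The gradient becomes small.* Move the current iterate to $I$ by congruence. The next iterate is then $G^{-1}$, where $G=I+\bar Z/\beta$ has eigenvalues in $(0,1/\beta)$. Concavity of $\log|\cdot|$ gives
$$F_\alpha(I)-F_\alpha(G^{-1})\ge\beta\big(\operatorname{Tr}G-d-\log|G|\big)\ge\tfrac12\|\bar Z\|_F^2.$$
Here we used $y-1-\log y\ge(y-1)^2/(2\max(1,y))$. The returned iterate therefore satisfies
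$$\|\bar Z\|_F\le h:=4\sqrt{c_*/\tau}.$$
The number $h$ does not depend on $\alpha$, and $\alpha\pm h\in[0.4,0.6]$.

*The iterate lies between nearby centroids.* For $B=(\beta/\alpha)\widetilde M_\alpha$, the bound $-hI\preceq\bar Z\preceq hI$ reads
$$(\beta-h)B^{-1}\preceq\frac1m\sum_i(X_i+B)^{-1}\preceq(\beta+h)B^{-1}.$$
Lemma 6 gives $B_{\alpha+h}\preceq B\preceq B_{\alpha-h}$. The derivative of $\log(\alpha/\beta)$ is below $5$ on $[0.4,0.6]$, so
$$e^{-5h}M_{\alpha+h}\preceq\widetilde M_\alpha\preceq e^{5h}M_{\alpha-h}.$$

By Lemma 2(ii), also $M_{\alpha+h}\preceq M_\alpha\preceq M_{\alpha-h}$. Let $u_i$ be the logarithms of the eigenvalues of $M_\alpha^{-1}\widetilde M_\alpha$. Monotonicity of eigenvalues gives $|u_i|\le5h+a_i$, where $a_i\ge0$ and
$$\sum_ia_i=\log|M_{\alpha-h}|-\log|M_{\alpha+h}|=c'(\alpha-h)-c'(\alpha+h).$$
Hence
$$J(\widetilde M_\alpha,M_\alpha)\le\tfrac{25}8dh^2+\tfrac12\big(c'(\alpha-h)-c'(\alpha+h)\big).$$

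*Averaging.* The integral of the last bracket over $I_m$ is at most $2h\,(c'(0.4)-c'(0.6))\le10hc_*$. By the choice of $\tau$,
$$\mathbb E_\alpha J(\widetilde M_\alpha,M_\alpha)\le\tfrac{25}8dh^2+5h\sqrt m\,c_*\le c_*/m.$$
Now $\mathbb E\,c_*\le\mathrm{OPT}_\mu$. The triangle inequality, Minkowski's inequality and Theorem 4 give
$$\sqrt{\mathbb E\operatorname{cost}_\mu(\widetilde M_\alpha)}\le\Big(1+\frac3{\sqrt m}\Big)\sqrt{\mathrm{OPT}_\mu}.$$
Squaring proves the claim, since $m\ge100$. □

## 4 K-Means with JBLD

### 4.1 Building the Candidate Centers

For a finite set $\mathcal A$ of matrices, an *adaptive draw* picks $X\in\mathcal X$ with probability $J(X,\mathcal A)/\operatorname{cost}(\mathcal X,\mathcal A)$. Draws are omitted when the denominator is zero.

Start with one data point in $\mathcal A$. Add $300k$ adaptive draws one at a time, updating the probabilities after each. Let $\Phi$ be the final value of $\operatorname{cost}(\mathcal X,\mathcal A)$. The next lemma is the argument of [14], applied to the metric $\sqrt J$.

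**Lemma 8.** *With probability at least $0.9$, $\Phi\le32\,\mathrm{OPT}$.*

*Proof.* Consider an optimal cluster $C$ with $n_C$ points, center $M$ and cost $n_Cr^2$. Put $D^2=J(M,\mathcal A)$ for the current $\mathcal A$. Minkowski's inequality gives $\operatorname{cost}(C,\mathcal A)\le n_C(D+r)^2$.

Call $C$ covered if $D\le3r$. The covered clusters together cost at most $16\,\mathrm{OPT}$. If the current cost exceeds $32\,\mathrm{OPT}$, a draw thus falls in an uncovered cluster with probability at least $1/2$.

In an uncovered cluster, at least half the points are within distance $\sqrt2\,r$ of $M$, and each of these is at distance at least $D/2$ from $\mathcal A$. They carry at least a fraction $(1/8)/(16/9)>1/15$ of the cluster's cost. Drawing one of them covers the cluster.

The expected number of draws made while the cost exceeds $32\,\mathrm{OPT}$ is therefore at most $30k$. Markov's inequality completes the proof. □

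Now keep $\mathcal A$ fixed. For $0<\varepsilon\le1/2$, set
$$m=\lceil(70/\varepsilon)^2\rceil,\qquad\theta=\frac{\varepsilon^2}{32k},\qquad s=\left\lceil\frac{2m+40k}{\theta}\right\rceil.$$
Let $\mathcal B$ consist of $s$ independent adaptive draws, and choose one independent uniform $\alpha\in I_m$. Let $\mathcal L$ contain $\widetilde M_\alpha$ for every $m$-tuple from $\mathcal A\cup\mathcal B$, with repetitions allowed. This list has $(k/\varepsilon)^{O(1/\varepsilon^2)}$ members.

**Lemma 9.** *Suppose $\Phi\le32\,\mathrm{OPT}$. Fix any partition of $\mathcal X$ into at most $k$ nonempty clusters $C$, and put $\Gamma=\sum_C\min_M\operatorname{cost}(C,M)$. With probability at least $0.8$, there are $M_C\in\mathcal L$ such that*
$$\sum_C\operatorname{cost}(C,M_C)\le(1+3\varepsilon)^2\,\Gamma.$$

*Proof.* Call $X\in C$ near if $J(X,\mathcal A)\le\theta\Phi/n_C$. Let $X'$ be a closest point of $\mathcal A$ when $X$ is near, and let $X'=X$ otherwise. Then
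$$\sum_XJ(X,X')\le k\theta\Phi\le\varepsilon^2\Gamma.$$
For any choice of cluster centers, replacing every $X$ by $X'$ thus changes the square root of the total cost by at most $\varepsilon\sqrt\Gamma$. In particular, the optimal cost $\Gamma'$ of the modified clusters $C'$ is at most $(1+\varepsilon)^2\Gamma$.

Fix $C$. Each point of $C$ that is not near is drawn with probability at least $\theta/n_C$. We can therefore attach to each draw a random label in $C\cup\{\bot\}$ with two properties:

- each $X\in C$ is the label with probability exactly $\theta/n_C$;
- whenever the label is a point that is not near, the draw equals that point.

For the analysis, continue the draws indefinitely. The first $m$ labels other than $\bot$ give $m$ independent uniform points of $C'$. These points lie in $\mathcal A\cup\mathcal B$ if the labels occur within the first $s$ draws. By Chebyshev's inequality, this fails with probability at most $4/(s\theta)\le1/(10k)$. If $\Phi=0$, then $C'\subseteq\mathcal A$ and we sample from $C'$ directly.

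Let $M_C$ be $\widetilde M_\alpha$ for these $m$ points. By Theorem 7, the nonnegative variable $\sum_C\operatorname{cost}(C',M_C)-\Gamma'$ has expectation at most $\varepsilon\Gamma'/10$. So with probability at least $0.8$, this variable is at most $\varepsilon\Gamma'$ and every $M_C$ lies in $\mathcal L$. The square root of the original cost is then at most
$$\big((1+\varepsilon)^{3/2}+\varepsilon\big)\sqrt\Gamma\le(1+3\varepsilon)\sqrt\Gamma.\qquad\square$$

### 4.2 Choosing the Centers

**Theorem 10** (Approximation scheme). *Let $0<\varepsilon\le1/2$. Using $O(nk)$ evaluations of $J$, one can select*
$$O\big(k^2\varepsilon^{-4}\log(k/\varepsilon)\big)$$
*points of $\mathcal X$, some with weights, and compute from them alone at most $k$ centers. With probability at least $1/2$, these centers cost at most $(1+\varepsilon)\mathrm{OPT}$. The total number of operations is*
$$O(nkd^3)+(k/\varepsilon)^{O(k/\varepsilon^2)}\,d^4\log(2\kappa),$$
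*where $\kappa$ is the ratio of the largest to the smallest eigenvalue occurring in $\mathcal X$.*

*Proof.* Build $\mathcal A$, $\mathcal B$ and $\mathcal L$ as above, and suppose $\Phi\le32\,\mathrm{OPT}$. Assign each $X$ to a closest $A_X\in\mathcal A$, and let $n_X$ count the points assigned to $A_X$. For any set $\mathcal M$ of at most $k$ centers, the triangle inequality gives
$$J(X,\mathcal M)\le2J(X,A_X)+2J(A_X,\mathcal M),\qquad n_XJ(A_X,\mathcal M)\le2\Phi+2\operatorname{cost}(\mathcal X,\mathcal M).$$
Hence $J(X,\mathcal M)\le\sigma(X)\operatorname{cost}(\mathcal X,\mathcal M)$, where
$$\sigma(X)=\frac{64\,J(X,A_X)}{\Phi}+\frac{132}{n_X}.$$
The first term is omitted if $\Phi=0$. The sum $\Sigma=\sum_X\sigma(X)$ is $O(k)$.

Draw $q$ further independent points with probabilities $\sigma(X)/\Sigma$, and give each the weight $\Sigma/(q\sigma(X))$. For fixed $\mathcal M$, the Chernoff bound shows that the weighted cost is within a factor $1\pm\varepsilon$ of the true cost, except with probability $2e^{-\varepsilon^2q/(3\Sigma)}$. With $q=O(k^2\varepsilon^{-4}\log(k/\varepsilon))$, this holds for all sets of at most $k$ members of $\mathcal L$ with probability at least $0.9$.

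Return the set of least weighted cost among these. Apply Lemma 8, and Lemma 9 to an optimal partition. With probability at least $0.6$, the returned set has cost at most
$$(1+3\varepsilon)^2\,\frac{1+\varepsilon}{1-\varepsilon}\,\mathrm{OPT}.$$
Dividing $\varepsilon$ by a constant gives the stated accuracy.

The only divergences evaluated on the full data set are those to points of $\mathcal A$. Theorem 7 and the size of $\mathcal L$ bound the remaining work. □

A search tree has logarithmic depth when its splits are balanced. Since Lemma 9 applies to arbitrary partitions, balance can be imposed.

**Corollary 11.** *Suppose feasible upper and lower bounds on the cluster sizes are prescribed. With probability at least $1/2$, a $(1+\varepsilon)$-approximation to the best clustering obeying them can be found in $(k/\varepsilon)^{O(k/\varepsilon^2)}\operatorname{poly}(n,d,\log(2\kappa))$ operations.*

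*Proof.* For each $k$-tuple from $\mathcal L$, find the best feasible assignment by minimum-cost flow. Apply Lemmas 8 and 9 to an optimal feasible partition, and rescale $\varepsilon$. □

## 5 Lower Bounds

### 5.1 The Ordinary Centroid Overfits

In the construction below, all data matrices share a perturbation of small relative rank. The sample centroid spreads this perturbation over half of the space, in a position that depends on the sample.

**Theorem 12.** *For every $m\ge4$ and $n\ge100m^2$, there are $n$ matrices of dimension $d=2^{n+1}$ with the following property. The JBLD centroid of every $m$-element subset has cost, on the whole set, at least $1.4$ times that of the optimal single center. In particular, this holds for the centroid of $m$ independent uniform samples with probability at least $0.99$.*

*Proof.* **The data.** Let $\Omega=\{0,1\}^n$. Let $D_{j,b}$ project $\mathbb R^\Omega$ onto the functions supported on $\{\omega_j=b\}$. Choose a generic subspace $K\subset\mathbb R^\Omega$ of dimension $2^{n-m-1}$, so that restriction from $K$ to any subcube with $m+1$ fixed coordinates is bijective.

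Choose also generic unit vectors $u_{j,b}\in\mathbb R^2$. No two of them are parallel. For any four distinct indices $j$, the sixteen choices of $b$ give distinct cross-ratios of the four lines.

On $\mathbb R^2\otimes\mathbb R^\Omega$, define
$$Q_j=\sum_{b=0}^1u_{j,b}u_{j,b}^T\otimes D_{j,b},\qquad X_j=I+t\,(Q_j+I_2\otimes\Pi_K),$$
where $\Pi$ denotes orthogonal projection. We let $t\to\infty$ with everything else fixed. Every eigenvalue of $X_j$ is $1$ or of order $t$, so
$$J(X_j,\sqrt t\,I)=\tfrac d4\log t+O(1).\tag{5}$$

**Splitting the centroid.** Fix an $m$-element index set $S$, and let $M$ be the centroid of its matrices. For $y\in\{0,1\}^S$, put $D_y=\prod_{j\in S}D_{j,y_j}$, and set
$$V=\bigoplus_yD_yK,\qquad\mathcal V=\mathbb R^2\otimes V.$$
The space $\mathcal V$ has dimension $d/2$ and is invariant under $X_j$ for $j\in S$. By uniqueness, $M$ commutes with the reflection in $\mathcal V$. Thus $M=M'\oplus M''$, where the blocks are the centroids of the restrictions to $\mathcal V$ and $\mathcal V^\perp$.

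On $\mathcal V^\perp$ we have $(1+t)X_j^{-1}=OX_jO^T$ for $j\in S$, where $O$ is a quarter turn of the factor $\mathbb R^2$. By invariance and uniqueness, $M''$ satisfies the same identity. Hence $|M''|=(1+t)^{d/4}$.

We next show that $M'/t$ stays in a compact subset of the positive definite cone. For $j\in S$, let $Y_j$ be the restriction of $Q_j+I_2\otimes\Pi_K$ to $\mathcal V$.

**A subspace inequality.** We claim that every nonzero subspace $E\subseteq\mathcal V$ satisfies
$$\sum_{j\in S}\dim(E\cap\ker Y_j)<\frac m2\dim E.\tag{6}$$
For $i\ne j$, the kernels of $Q_i$ and $Q_j$ are complementary. Any two terms on the left therefore sum to at most $\dim E$. If (6) fails, then
$$E=(E\cap\ker Y_i)\oplus(E\cap\ker Y_j)\quad\text{for all }i\ne j\text{ in }S.$$
In that case $E$ is orthogonal to $\mathbb R^2\otimes K$. It is also invariant under the projection $\pi_{ij}$ onto $\ker Q_i$ along $\ker Q_j$.

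Write $\pi_{ij}=\sum_y\pi_{ij}^y\otimes D_y$. For fixed $y$, the matrices $\pi^y_{ij}$ span all $2\times2$ matrices, because at least three distinct lines occur. Different $y$ give inequivalent representations of the algebra generated by the $\pi_{ij}$. Indeed, for four distinct indices, $\operatorname{Tr}(\pi^y_{ij}\pi^y_{i'j'})$ is the cross-ratio of the corresponding lines.

By the density theorem for inequivalent irreducible representations, this algebra contains every $I_2\otimes D_y$. So $E$ is orthogonal to every $\mathbb R^2\otimes D_yK$. This forces $E=0$ and proves (6).

**Compactness.** The following argument parallels the existence theory for scatter estimators [19]. For positive definite $L$ on $\mathcal V$, put
$$G(L)=\sum_{j\in S}\log|Y_j+L|-\frac m2\log|L|.$$
Let $A\ne0$ be symmetric with eigenvalues $a_i$. In an eigenbasis of $A$, expansion in principal minors gives
$$|Y_j+e^{sA}|=\sum_T|(Y_j)_{TT}|\exp\Big(s\sum_{i\notin T}a_i\Big).\tag{7}$$
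The coefficients are nonnegative, so $G(e^{sA})$ is convex in $s$.

Let $E_z$ be the span of the eigenvectors with $a_i<-z$, and let $a_+$ be the sum of the positive eigenvalues. Go through the negative eigenvalues in increasing order. Put an index in $T$ whenever the image of its eigenvector under $Y_j^{1/2}$ is independent of the images already chosen. The resulting minor is positive, and
$$\sum_{i\notin T}a_i=a_+-\int_0^\infty\dim(E_z\cap\ker Y_j)\,dz.$$
By (7), the asymptotic slope of $G(e^{sA})$ is at least
$$\frac m2a_++\int_0^\infty\Big(\frac m2\dim E_z-\sum_{j\in S}\dim(E_z\cap\ker Y_j)\Big)dz.$$
This is positive by (6). Convexity along rays and compactness of the unit sphere now imply that $G$ has compact sublevel sets.

The matrix $M'/t$ minimizes the function $G_t\ge G$ obtained by replacing $Y_j$ with $Y_j+I/t$. For $t\ge1$ we get $G(M'/t)\le G_t(I)\le G_1(I)$, which proves the compactness claim. Consequently, for some $\eta>0$ independent of $t$,
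$$M\succeq\eta t\,\Pi_{\mathcal V},\qquad\log|M|=\tfrac{3d}4\log t+O(1).$$

**Cost outside the sample.** Let $j\notin S$, and suppose $f\in\mathcal V$ lies in the range of $Q_j$. For each $b$, the component of $f$ perpendicular to $u_{j,b}$ is an element of $V$ that vanishes on $\{\omega_j=b\}$. By the choice of $K$, this component is zero. Since $u_{j,0}$ and $u_{j,1}$ are not parallel, $f=0$.

Thus $\mathcal V$ and the range of $Q_j$ span the whole space, and $\log|X_j+M|\ge d\log t-O(1)$. Counting ranks gives $\log|X_j|\le\frac d2(1+2^{-m})\log t+O(1)$. Therefore
$$J(X_j,M)\ge\tfrac d4\big(\tfrac32-2^{-m}\big)\log t-O(1).$$
By (5), the ratio to the optimum is at least $(1-m/n)(\frac32-2^{-m})-o(1)$. For large $t$ this exceeds $1.4$, simultaneously for the finitely many $S$.

Finally, $m$ independent samples are distinct with probability at least $1-m^2/(2n)\ge0.99$. □

### 5.2 Coresets Must Grow with the Dimension

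A *strong $\varepsilon$-coreset* for one center is a subset of the data, with nonnegative weights, whose cost is within a factor $1\pm\varepsilon$ of the true cost for every $M\in\mathcal S^d_{++}$. For Euclidean $k$-means, strong coresets of size independent of $n$ and $d$ exist [20].

An *$(\ell,r,n)$ Ruzsa–Szemerédi graph* is a bipartite graph with $\ell$ vertices on each side whose edges are partitioned into $n$ induced matchings of size $r<\ell$. We use two constructions, each available for infinitely many $\ell$:

- $r\ge\ell/4$ and $n\ge\ell^{\Omega(1/\log\log\ell)}$ [21, 18];
- $r\ge\ell^{1-o(1)}$ and $n\ge\ell^{1-o(1)}$, obtained from the graphs of [22] by taking bipartite double covers.

**Theorem 13.** *Suppose an $(\ell,r,n)$ Ruzsa–Szemerédi graph exists. Then there are $n$ diagonal matrices of dimension $d=2\ell$ for which every strong $\varepsilon$-coreset with $\varepsilon\le r/(5\ell)$ has more than $n/2$ points.*

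*Consequently, for infinitely many $d$, strong $\frac1{20}$-coresets can require $d^{\Omega(1/\log\log d)}$ points. Moreover, no general size bound $O(d^{1-\gamma}\varepsilon^{-C})$ holds with constants $\gamma,C>0$.*

*Proof.* Let the sides of the graph be $L$ and $R$, and let matching $i$ join $L_i$ to $R_i$. For $T\subseteq\{1,\dots,n\}$, let $A_T:\mathbb R^L\to\mathbb R^R$ be the biadjacency matrix of the matchings in $T$. Define the $\ell$-dimensional subspaces
$$U_i=\mathbb R^{L_i}\oplus\mathbb R^{R\setminus R_i},\qquad V_T=\{(x,A_Tx):x\in\mathbb R^L\}.$$

Because the matchings are induced, the $R_i\times L_i$ block of $A_T$ is a permutation matrix if $i\in T$, and zero otherwise. Accordingly, $\dim(U_i\cap V_T)$ is $0$ or $r$.

Put $X_i=I+t\Pi_{U_i}$ and $M_T=I+t\Pi_{V_T}$. As $t\to\infty$,
$$\frac{J(X_i,M_T)}{\log t}\longrightarrow\dim(U_i+V_T)-\ell=\begin{cases}\ell,&i\in T,\\ \ell-r,&i\notin T.\end{cases}$$

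Suppose a coreset has at most $n/2$ points, and let $T$ index the omitted ones. The ratio of its costs at $M_T$ and $M_\emptyset$ tends to $1$, uniformly over the choice of subset and weights. The ratio of the true costs has limit at least $1+\frac{r}{2(\ell-r)}$. But
$$\frac{1+\varepsilon}{1-\varepsilon}\le1+\frac r{2\ell}<1+\frac r{2(\ell-r)},$$
which is a contradiction for large $t$. The two consequences follow from the two constructions. □

## 6 Conclusion

For fixed $k$, JBLD $k$-means admits a randomized approximation scheme whose summary has a number of matrices independent of the dimension. This holds although both the ordinary sample centroid and strong coresets depend on the dimension. The reason is that the inverse Hessian of the centroid problem preserves the Loewner order, so a single skew parameter controls the influence of every data point.

The results are theoretical. The randomly skewed centroid requires only a small change to the iteration of [1], whereas the enumeration in Section 4 is not practical with our constants. It remains open whether strong JBLD coresets need $d^{\Omega(1)}$ points at a fixed accuracy.
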